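\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DA}{\mathop{\rm\bf DA}}
\newcommand{\rej}{\mathop{\rm\bf rej}}
\newcommand{\viol}{\mathop{\rm\bf viol}}
\newcommand{\basis}{\mathop{\rm\bf basis}}
\newcommand{\sens}{\mathop{\rm\bf sens}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Finalizing the Resident-Optimal Matching from Sublinear Lists
under Random Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider a hospitals/residents market with $N$ residents and $m \leq N$
hospitals. A central agency knows the hospitals' lists and learns the
residents' preferences by questions of the form ``which hospital on this menu
do you like best?'' Collecting complete lists takes about $Nm$ questions.
Multi-round procedures aim to finalize the matching with far fewer.

We show that this is possible for arbitrary strict preferences on both sides,
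provided that participation is slightly random. We give a randomized procedure
that always returns exactly the resident-optimal stable matching of the
participants, under the true quotas. If each resident is absent independently
with probability at least $\sigma$, its expected number of questions is
$O(Nm\,(N/(\sigma m^2))^{1/10}\log^3 N)$. For $m = \Theta(N)$ and constant
$\sigma$ this is $O(N^{1.9}\log^3 N)$, and the saving remains polynomial for
$\sigma = N^{\delta-1}$ with any fixed $\delta>0$. In the same model, deferred
acceptance can require $\Omega(N^2/\log N)$ questions for every order of
proposals, even if residents are shown only the hospitals that would currently
accept them. If the participants are a uniformly random subset whose size is
uniform over a range of length $\Omega(N)$, the procedure asks
$O(m^{4/5}\log^3 N)$ questions per resident on average, for all $m \leq N$.

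Both upper bounds follow from a bound that holds in every market, in terms of
the number of rejections saved when a few random residents withdraw. The worst
case without random participation remains open.
\end{abstract}

\section{Introduction}
A resident in a large matching market cannot rank all the hospitals.
Tamaki~\cite{tamaki} therefore proposed to collect preferences incrementally
and to finalize a match once it is known to belong to the resident-optimal
stable matching, however the missing preferences are filled in. In the
student-supervisor market that motivated his work, the supervisors submit
complete lists first, and most students are finalized after naming three
choices. He proved that finalizability is coNP-complete, and asked whether the
approach extends to large markets such as the National Resident Matching
Program.

The basic issue is whether incremental submission saves a substantial amount
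of effort in a large market while keeping the outcome exactly the same.
Savings are known when preferences have a special structure or are drawn from
special distributions. We know of no such result for arbitrary preferences.
In this paper we obtain one, under an assumption that concerns only who
takes part.

We model the situation as follows. There are $N$ residents and $m \leq N$
hospitals with arbitrary quotas. The agency knows the hospitals' lists. In a
{\em question}, it shows one resident a set of hospitals, the {\em menu}, and
she truthfully names her favourite acceptable hospital on it, or says that
there is none. The hospitals she names over time form her submitted list.
Menus are necessary here. If the quotas are 1 and the residents share one
ranking, then a resident who may submit only a prefix of her list needs $k$
entries to be finalized at the $k$th hospital.

\begin{definition}
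A {\em completion} of a record of questions and answers is a profile of
resident lists consistent with the record. A matching is {\em finalizable} if
it is the resident-optimal stable matching for every completion. A procedure
is {\em exact} if it stops only with a finalizable matching.
\end{definition}

Complete lists give an exact procedure with $O(Nm)$ questions. Our goal is to
save a polynomial factor. In our main model, an adversary fixes all the lists
and quotas. Each resident is then absent independently, with probability at
least $\sigma$. The agency must find the resident-optimal stable matching of
those who are present. It knows neither the probabilities nor any
distribution of preferences.

We first show that random absence does not rescue the standard method
(Theorem~\ref{thm:slow}). There are markets with $N = 2m$ in which the
deferred acceptance (DA) algorithm of Gale and Shapley~\cite{gs} asks
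$\Omega(N^2/\log N)$ questions whenever more than half of the residents are
present. This holds for every order of proposals, and even if each menu omits
all the hospitals that would reject the resident at once.

Our main result is a single exact randomized procedure with the following
guarantees on the expected number of questions.
\begin{enumerate}
\item In every market, and for every $K$ with $1 \leq K \leq m^{1/4}$, this
number is
\[
O\Big(\frac{Nm}{K}\log^3 N + \sens(K^4/m)\log N\Big)
\]
(Theorem~\ref{thm:main}). Here $\sens(\tau)$ is the expected number of
rejections that the DA algorithm saves when each resident withdraws
independently with probability $\tau$.
\item Under independent absence it is
$O(Nm\,(N/(\sigma m^2))^{1/10}\log^3 N)$ (Theorem~\ref{thm:absence}).
When $m = \Theta(N)$, this is $O(N^2 (\sigma N)^{-1/10}\log^3 N)$. Thus a
constant absence rate gives $O(N^{1.9}\log^3 N)$, and even $N^{\delta}$
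random absentees, for any fixed $\delta>0$, give a polynomial saving.
\item If the participants are a uniformly random subset whose size is uniform
over $\Omega(N)$ consecutive values, it is $O(N m^{4/5}\log^3 N)$
(Theorem~\ref{thm:turnout}). Unlike the second bound, this is useful also
when $N$ exceeds $m^2$.
\end{enumerate}
The randomness of participation affects only the cost. The output is correct
in every market, and comes with a certificate of finalizability that can be
checked in polynomial time.

The procedure skips most of the execution of the DA algorithm by guessing a
late starting point. The difficulty is that the guess must not pass the true
outcome at any hospital. To make it, the agency repeatedly solves the market
on a sampled and growing set of resident-hospital pairs, each time setting a
few random residents aside. Their empty seats absorb the errors caused by the
missing pairs, so that almost every resident does at least as well as in the
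true outcome. A small random set of residents is then likely to contain no
exception at all. Their complete lists give valid starting cutoffs for all the
hospitals simultaneously.

Our bounds are asymptotic and concern the total number of questions. We do not
obtain a small number of rounds, and we do not study incentives.

\subsubsection*{Related work}
When the preferences of both sides are private, finding a stable matching
requires quadratically many queries~\cite{nh} and quadratic
communication~\cite{segal,gnor}. The set disjointness argument of
Gonczarowski {\it et al.}~\cite{gnor} survives random absence at any rate up
to $1/2$: if both sides may have incomplete lists, a stable matching is
non-empty exactly when some participating pair is mutually acceptable. So our
assumption that the hospitals' lists are known cannot simply be dropped.

With known hospital lists, Gonczarowski and Thomas~\cite{gt} show that the
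outcome of the DA algorithm can be {\em verified} with a nearly linear number
of bits. Their protocol is nondeterministic, whereas our task is to find the
outcome. Bampis {\it et al.}~\cite{bampis} also assume that one side is known,
and study competitive ratios for queries to the other side. Iterative forms of
the DA algorithm that announce cutoffs are studied by B\'o and
Hakimov~\cite{bh}. For cutoffs in general, see Azevedo and Leshno~\cite{al}.

Earlier subquadratic bounds restrict the preferences. They include the
analysis of uniformly random lists by Wilson~\cite{wilson}, the algorithms for
succinctly described preferences of K\"unnemann {\it et al.}~\cite{kmps}, and
the results for random utility models of Ashlagi {\it et al.}~\cite{abks} and
of Agarwal and Cole~\cite{ac}. In those random models the savings are much
larger than ours. Another line of work keeps preferences arbitrary but permits
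blocking pairs~\cite{or,cc}.

We borrow several ideas. Measuring cost on a random perturbation of an
adversarial input is the smoothed analysis of Spielman and Teng~\cite{st}.
Solving a sample and adding the violated constraints is Clarkson's method for
linear programming~\cite{clarkson}. We stop that method long before it finds
an exact solution. That rejection chains tend to end at vacancies is central
to the work of Immorlica and Mahdian~\cite{im} and of Kojima and
Pathak~\cite{kp}. There the randomness is in the preferences, and here it is
in the vacancies. The strong effect of a small imbalance on a random market
was found by Ashlagi, Kanoria and Leshno~\cite{akl}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:slow} proves
the lower bound for the DA algorithm. Sections~\ref{sec:cert}
and~\ref{sec:absorb} develop our two tools. Section~\ref{sec:proc} presents
the procedure, and Section~\ref{sec:random} applies it to random
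participation. Section~\ref{sec:future} lists open problems.

\section{Preliminaries}
\label{sec:prelim}
A {\em market} consists of a set $R$ of $N$ residents and a set $H$ of $m$
hospitals. Hospital $h$ has a quota $q_h \geq 1$ and a strict, complete list of
the residents. Resident $r$ has a strict list of the hospitals acceptable to
her, which may be complete. We write $\succ_r$ for her order, in which being
unmatched, denoted by $\emptyset$, comes after all acceptable hospitals. An
absent resident is treated as one whose list is empty. We assume
$N \geq \max(m,3)$, which can be arranged by adding absent residents, and we
put $L = \ln N$.

An {\em edge} is a pair $(r,h)$ such that $h$ is acceptable to $r$, and $E$ is
the set of all edges. For $G \subseteq E$ and $D \subseteq R$, we denote by
$G - D$ the set of edges in $G$ whose resident is not in $D$. A {\em matching}
$\mu$ is a set of edges with at most one edge at each resident and at most
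$q_h$ edges at each hospital $h$. We write $\mu(r)$ for the hospital of $r$,
or $\emptyset$ if she has none. The residents matched to $h$ are its
{\em members}, and $h$ is {\em full} if it has $q_h$ members.

Let $\mu \subseteq G$ be a matching. Resident $r$ {\em envies} $h$ in
$(G,\mu)$ if $(r,h) \in G$ and $h \succ_r \mu(r)$. We call $\mu$ {\em fair in
$G$} if every hospital ranks all its members above all the residents who envy
it. It is {\em stable in $G$} if, in addition, every envied hospital is full.
If $\mu$ is fair in $G$, then $\mu - D$ is fair in $G - D$. We write
$\mu \succeq \nu$ if $\mu(r) \succeq_r \nu(r)$ for every $r$.

We use a form of the DA algorithm that can be started in the middle. A state
of a {\em run on $G$} consists of a matching, a set of unmatched residents who
are {\em waiting}, and a prefix of each hospital's list. We say that $h$ is
{\em open} to the residents in its prefix and {\em closed} to the others.
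Every state satisfies the following condition.
\begin{description}
\item[(I)] Each resident who is not waiting is matched to her favourite among
the hospitals that are open to her and adjacent to her in $G$, or is unmatched
if there is no such hospital.
\end{description}
In one step, a waiting resident stops waiting and is placed as in (I). If her
hospital now exceeds its quota, it {\em evicts} its lowest member and becomes
closed to that resident and to everyone below her. The evicted resident starts
waiting. A step preserves (I), and each eviction closes a new pair, so
eventually nobody is waiting. By (I), the final matching is fair in $G$. A run
is {\em fresh} if it starts with everybody waiting. Its initial prefixes may
be arbitrary.

The next proposition is a form of the classical argument of~\cite{gs}.

\begin{proposition}
\label{prop:run}
Let $G \subseteq E$.
\begin{description}
\item[(a)] There is a stable matching $\DA(G)$ in $G$ such that
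$\DA(G) \succeq \nu$ for every matching $\nu$ that is fair in $G$.
\item[(b)] Let $\mu = \DA(G)$. A fresh run on $G$ in which all the edges of
$\mu$ are initially open ends with $\mu$. It takes at most $N + x$ steps,
where $x$ is the number of initially open edges $(r,h) \in G$ with
$h \succ_r \mu(r)$.
\end{description}
\end{proposition}
\begin{proof}
Let $\nu$ be fair in $G$, and consider a fresh run in which the edges of $\nu$
are initially open. We claim that they stay open. Otherwise, consider the
first step that closes an edge $(r,h) \in \nu$. After this step, $h$ has $q_h$
members ranked above $r$. Since $r$ occupies a seat of $h$ in $\nu$, one of
them, say $r'$, has $\nu(r') \neq h$. Before the step, $\nu(r')$ was
$\emptyset$ or was open to $r'$, and so $h \succ_{r'} \nu(r')$. This
contradicts the fairness of $\nu$. By the claim and (I), the outcome of the
run is $\succeq \nu$.

If all pairs are initially open, this applies to every fair $\nu$. Moreover,
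only full hospitals become closed to anybody, so the outcome is stable. This
proves (a). In (b), the outcome is $\succeq \mu$ by the claim. It is also
fair, so it equals $\mu$ by (a). The successive steps of resident $r$ use
distinct initially open edges, and all but her last step use hospitals that
she prefers to $\mu(r)$.
\qed
\end{proof}

Thus $\DA(E)$ is the resident-optimal stable matching of the market. The
agency can execute a run on $E$ with one question per step.

For $A \subseteq R$, let $\mu_A = \DA(E - (R \setminus A))$ and
\[
\rej(A) = \{(r,h) \in E \mid r \in A,\ h \succ_r \mu_A(r)\}.
\]
This is the set of proposals rejected by the ordinary DA algorithm when only
$A$ takes part. By Proposition~\ref{prop:run}(a), $A \subseteq A'$ implies
$\rej(A) \subseteq \rej(A')$. A {\em $\tau$-sample} of a set contains each
element independently with probability $\tau$. The {\em sensitivity} of the
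market is
\[
\sens(\tau) = |\rej(R)| - \Ex\,|\rej(R \setminus D)|,
\]
where $D$ is a $\tau$-sample of $R$. It is nondecreasing in $\tau$ and is at
most $Nm$.

\section{Slowness of deferred acceptance}
\label{sec:slow}
In this section, we consider the following economical version of the DA
algorithm. Start with the empty matching. Repeatedly pick an unmatched
resident, by any rule, and show her the hospitals that have a free seat or
rank her above their lowest member. She takes her favourite, evicting the
lowest member if necessary. Stop when no unmatched resident has an acceptable
hospital on her menu.

\begin{theorem}
\label{thm:slow}
For every sufficiently large $m$, there is a market with $2m$ residents, $m$
hospitals of quota 1 and complete lists, such that every execution of this
algorithm on every set of more than $m$ participants asks
$\Omega(m^2/\log m)$ questions.
\end{theorem}
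\begin{proof}
We choose the residents' lists with the following property. For every set of
$x \leq m/8$ residents and every seven consecutive positions, at least $2x$
distinct hospitals appear at these positions of their lists. For independent,
uniformly random lists, the property fails with probability at most
\[
m \sum_{1 \leq x \leq m/8} \binom{2m}{x}\binom{m}{2x}
\Big(\frac{2x}{m}\Big)^{7x}
\leq m \sum_{1 \leq x \leq m/8} \big(4e^3 (2x/m)^4\big)^x .
\]
The base $4e^3(2x/m)^4$ is always less than $1/3$, and it is $O(m^{-2})$ for
$x \leq \sqrt{m}$. So the probability tends to 0, and such lists exist. Each
hospital ranks the residents by the position it has in their lists, later
positions first, with ties broken arbitrarily.

Fix an execution. The {\em level} of a hospital is its position in the list of
its current member, or 0 if it has no member. Levels never decrease, and a
question changes at most one level. If a resident is matched at position
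$\ell$, then the hospital at each position $j < \ell$ of her list was missing
from her menu, and hence has level at least $j$. In particular, the maximum
level $M$ grows by at most one per question. At the end $M = m$, because some
participant is unmatched and her last hospital is missing from her menu.

Let $A_\ell$ be the set of hospitals whose current level is at least $\ell$.
For $\ell \geq 8$, the members of these hospitals have only hospitals of
$A_{\ell-7}$ at positions $\ell-7,\ldots,\ell-1$. Therefore
$|A_{\ell-7}| \geq 2\min(|A_\ell|, \lfloor m/8 \rfloor)$. With
$g = 7\lceil \log_2 m \rceil$, it follows that
$|A_{M-g}| \geq \lfloor m/8 \rfloor$ whenever $M > g$. Thus at least
$\lfloor m/8 \rfloor$ levels change while $M$ grows by $g+1$. The number of
questions is at least $\lfloor m/(g+1) \rfloor \lfloor m/8 \rfloor$.
\qed
\end{proof}

If each resident is absent independently with probability at most $1/3$, then
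more than $m$ residents take part with probability tending to 1.

\section{A certificate for finalizability}
\label{sec:cert}
In this section, we describe a short certificate for the resident-optimal
matching, and show that a random sample of the edges makes it cheap to test.

\subsection{Leaders}
Let $\mu \subseteq G$ be a matching. The {\em leader} of $h$ in $(G,\mu)$ is
the resident ranked highest by $h$ among those who envy it, if there are any.
The following criterion is a known consequence of the theory of rotations and
improvement cycles~\cite{gi,ee}; see also~\cite{gt}. We include a proof.

\begin{proposition}
\label{prop:leader}
A matching $\mu \subseteq G$ equals $\DA(G)$ if and only if the following
conditions hold.
\begin{description}
\item[L1:] Every hospital that has a leader is full and ranks all its members
above the leader.
\item[L2:] The digraph on $H$ that has an arc from $h$ to $\mu(r_h)$, for each
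$h$ whose leader $r_h$ exists and is matched, is acyclic.
\end{description}
\end{proposition}
\begin{proof}
Condition L1 says that $\mu$ is stable in $G$, so we assume it. If the digraph
has a cycle, move $r_h$ to $h$ for every $h$ on the cycle. Each of these
hospitals loses one member and gains one. No new envy arises, and everybody
who still envies $h$ is ranked below $r_h$. The new matching is therefore fair
and is better for some residents. Hence $\mu \neq \DA(G)$.

Conversely, suppose that $\nu = \DA(G)$ differs from $\mu$. Let $X$ be the set
of residents whose hospitals differ. All of them prefer $\nu$. Let $Y$ be the
set of their hospitals in $\nu$. Each $h \in Y$ is envied in $(G,\mu)$ and
hence is full in $\mu$. In passing from $\mu$ to $\nu$, it loses at least as
many residents of $X$ as it gains. The hospitals in $Y$ gain $|X|$ residents
in total, so $\mu(r) \in Y$ for every $r \in X$. Furthermore, $r_h \in X$ for
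every $h \in Y$. Otherwise $r_h$ would still envy $h$ in $(G,\nu)$ and would be
ranked above its new members. Thus every hospital in $Y$ has an arc into $Y$,
and there is a cycle.
\qed
\end{proof}

Let $\basis(G)$ consist of the edges of $\DA(G)$ together with the edges
$(r_h,h)$ for the leaders in $(G,\DA(G))$. It has at most $2N$ edges.

For $\mu \subseteq G \subseteq E' \subseteq E$, let $\viol(E',G,\mu)$ be the
set of edges $(r,h) \in E'$ such that $h \succ_r \mu(r)$, and $h$ either has no
leader in $(G,\mu)$ or ranks $r$ above that leader. We call these edges
{\em violators}. No edge of $G$ is a violator.

\begin{corollary}
\label{cor:same}
Let $G \subseteq E' \subseteq E$ and $\mu = \DA(G)$. Then $\DA(G') = \mu$ in
each of the following cases.
\begin{description}
\item[(a)] $G \subseteq G' \subseteq E' \setminus \viol(E',G,\mu)$.
\item[(b)] $\basis(G) \subseteq G' \subseteq G$.
\end{description}
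\end{corollary}
\begin{proof}
In both cases $\mu \subseteq G'$, and the leaders in $(G',\mu)$ are those in
$(G,\mu)$. Conditions L1 and L2 depend only on $\mu$ and the leaders.
\qed
\end{proof}

\subsection{Finding the violators}
A set $G$ of edges is {\em known} if the agency knows $G$ and each resident's
order on her edges in $G$. It can then compute $\DA(G - D)$ and its leaders,
for any $D$, without asking questions. A newly named edge can be inserted into
a known set by binary search, with $O(L)$ two-element menus.

Let $G \subseteq E - D$ be known and let $\mu \subseteq G$ be a matching. The
agency finds $V = \viol(E-D,G,\mu)$ as follows. For each $r \notin D$, it forms
a menu from the hospitals that have no leader or rank $r$ above their leader,
together with $\mu(r)$ if she is matched. It asks repeatedly, deleting each
answer from the menu, until she names $\mu(r)$ or nothing. Including the
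insertions, this takes $O(N + |V|L)$ questions.

\begin{lemma}
\label{lem:sample}
Let $K \geq 1$ and let $G_0$ be a $(1/K)$-sample of $E$. With probability at
least $19/20$, we have
\[
|\viol(E-D,G,\mu)| \leq 6KNL
\]
simultaneously for all $D \subseteq R$, all $G$ with
$G_0 - D \subseteq G \subseteq E - D$, and all matchings $\mu \subseteq G$.
\end{lemma}
\begin{proof}
In the given market, a set of violators is determined by $D$, $\mu$ and the
leaders. So it belongs to a fixed family of at most
$(m+2)^N (N+1)^m \leq N^{4N}$ sets. Under the stated conditions it is disjoint
from $G_0$. A fixed set of more than $6KNL$ edges is disjoint from $G_0$ with
probability at most $e^{-6NL} = N^{-6N}$. The failure probability is therefore
at most $N^{-2N}$.
\qed
\end{proof}

\section{Random withdrawals absorb defects}
\label{sec:absorb}
Suppose that we have a fair matching, and then a few residents arrive or a few
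edges are changed. The resulting rejection chains may hurt everybody. In this
section, we show that they hurt few residents if a random set of residents
withdraws at the same time. It is important for us that the changed edges may
depend on the random set. We write $\triangle$ for symmetric difference.

\begin{lemma}
\label{lem:absorb}
Fix $G \subseteq E$, $U \subseteq R$ and a matching $\mu$ that is fair in
$G - U$. Let $D$ be a $\tau$-sample of $R$, where $0 < \tau \leq 1$. With
probability at least $19/20$, the following holds simultaneously for all
$F \subseteq E$. At most
\[
50\,(|U| + |F|)\,L/\tau
\]
residents outside $D$ strictly prefer $\mu$ to
$\DA((G \mathbin{\triangle} F) - D)$.
\end{lemma}
\begin{proof}
Fix $F$, and put $a = |U| + |F|$ and $G' = G \mathbin{\triangle} F$. If
$a = 0$, then $\mu - D$ is fair in $G' - D$, and there is no such resident by
Proposition~\ref{prop:run}(a). Assume $a \geq 1$. Let $U'$ consist of $U$ and
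the residents incident to $F$. Then $|U'| \leq a$, and $\mu - U'$ is fair in
$G - U' = G' - U'$.

Start a run on $G'$ from the matching $\mu - U'$, with the residents of $U'$
waiting. Let each hospital be open to the residents ranked above its leader in
$(G - U', \mu - U')$, or to everybody if it has no leader. Condition (I) holds
by fairness. We process the waiting residents in a fixed order and modify the
run in one respect. When a resident is evicted for the first time, we
{\em inspect} whether she belongs to $D$. If she does, she is removed from the
market instead of starting to wait. Condition (I) continues to hold for the
remaining residents.

The number of waiting residents never increases, and each removal decreases it
by one. So there are at most $a$ removals. The run depends on $D$ only through
the inspections, and each inspection concerns a new resident. Given the past,
each inspection therefore causes a removal with probability $\tau$. Put
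$J = \lceil 48aL/\tau \rceil$. Since $a \leq \tau J/2$, the Chernoff bound
shows that the probability of $J$ or more inspections is at most
\[
\Pr[\Bin(J,\tau) \leq a] \leq e^{-\tau J/8} \leq N^{-6a}.
\]

At the end of the run, delete the remaining residents of $D$. By (I), the
resulting matching $\nu$ is fair in $G' - D$, and so
$\DA(G' - D) \succeq \nu$. A resident outside $D \cup U'$ who was never
evicted has $\nu(r) = \mu(r)$, and the residents of $U$ are unmatched in
$\mu$. Hence every resident counted in the lemma was inspected or is incident
to $F$. If there were fewer than $J$ inspections, their number is at most
$48aL/\tau + a \leq 50aL/\tau$.

For each value of $a$ there are at most $N^{2a}$ sets $F$. The total failure
probability is at most $\sum_{a \geq 1} N^{-4a} \leq 1/80$.
\qed
\end{proof}

\section{The procedure}
\label{sec:proc}
The procedure consists of independent trials. Each trial either returns the
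resident-optimal stable matching with a certificate, or reports failure.

\subsection{One trial}
A trial has a parameter $K$ with $1 \leq K \leq m^{1/4}$. Put
\[
T = \Big\lceil \frac{m}{K^2} \Big\rceil, \qquad
\rho = \frac{K^3}{m}, \qquad
\tau = \frac{K^4}{m}, \qquad
\gamma = \frac{K}{20000\,NL}.
\]
The number $\tau$ is used only in the analysis.
\begin{enumerate}
\item {\em Sample.} Give each resident an independent $(1/K)$-sample of $H$,
and let her rank its acceptable members by repeated questions. Let $G_0$ be
the resulting known set, and put $G_1 = G_0$.
\item {\em Explore.} Choose $t$ uniformly from $\{1,\ldots,T\}$. For
$i = 1,\ldots,t$, draw a new $\rho$-sample $D_i$ of $R$ and determine
\[
\mu_i = \DA(G_i - D_i), \qquad
V_i = \viol(E - D_i, G_i - D_i, \mu_i).
\]
Insert the violators to obtain the known set $G_{i+1} = G_i \cup V_i$.
\item {\em Guess.} Draw a $\gamma$-sample $Z$ of $R \setminus D_t$, whose
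members we call {\em witnesses}, and collect their complete lists. For each
hospital $h$, take the witness $z$ that it ranks highest among those with
$h \succ_z \mu_t(z)$, and let $h$ be open exactly to the residents above $z$.
If there is no such witness, let $h$ be open to everybody.
\item {\em Finish.} Execute a fresh run on $E$ from these prefixes. All the
residents take part, including those in $D_t$. Let $\nu$ be the outcome.
\item {\em Check.} Insert the edges of $\nu$ into $G_0$ and find
$\viol(E, G_0 \cup \nu, \nu)$. This determines the leaders in $(E,\nu)$.
Return $\nu$ if L1 and L2 hold, and report failure otherwise.
\end{enumerate}

Every completion of the record has the edges of $\nu$ and has the same leaders
for $\nu$. By Proposition~\ref{prop:leader}, a returned matching is therefore
finalizable.

\begin{lemma}
\label{lem:trial}
There is an absolute constant $C$ such that, with probability at least $1/2$,
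the trial returns $\DA(E)$ after at most $C\,(NmL^2/K + \sens(\tau))$
questions.
\end{lemma}
\begin{proof}
Let $\mu^* = \DA(E)$. For the analysis, let $D'$ be a $\tau$-sample of $R$
independent of the trial, and let $\mu' = \DA(E - D')$. We will show that, for
almost all residents, $\mu_t$ lies between $\mu^*$ and $\mu'$. The comparison
with $\mu^*$ makes the guess valid, and the comparison with $\mu'$ makes the
final run short. We assume ten events, E1 to E10, each of which fails with
probability at most $1/20$.

\smallskip\noindent{\em Few important edges are violators.}
Imagine that Step~2 is continued for all $T$ iterations, independently of $t$.
The sets $V_1,\ldots,V_T$ are pairwise disjoint, since $V_i$ is disjoint from
$G_i$ and is contained in all the later sets $G_j$. Put
\[
F = V_t \cap \mu^*, \qquad F' = V_t \cap \basis(E - D').
\]
Neither $\mu^*$ nor $\basis(E - D')$ depends on $t$. Averaging over $t$ gives
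$\Ex|F| \leq N/T$ and $\Ex|F'| \leq 2N/T$. Also $\Ex|D_t| = \rho N$ and
$1/T \leq \rho/K$. By Markov's inequality, we may assume the following events.
\begin{description}
\item[E1:] $|F| \leq 20\rho N/K$.
\item[E2:] $|D_t| + |F'| \leq 60\rho N$.
\end{description}

\smallskip\noindent{\em The guess is valid.}
Let $X = \{r \notin D_t \mid \mu^*(r) \succ_r \mu_t(r)\}$. Condition on $t$ and
$G_t$. The set $D_t$ is still a $\rho$-sample, and $\mu^*$ is fair in
$G_t \cup \mu^*$. So we may assume the following event.
\begin{description}
\item[E3:] The conclusion of Lemma~\ref{lem:absorb} holds for the edge set
$G_t \cup \mu^*$, the matching $\mu^*$, $U = \emptyset$ and the sample $D_t$.
\end{description}
Let $G' = (G_t \cup \mu^*) \mathbin{\triangle} F =
(G_t \cup \mu^*) \setminus F$. We have
\[
G_t - D_t \subseteq G' - D_t \subseteq (E - D_t) \setminus V_t,
\]
so $\DA(G' - D_t) = \mu_t$ by Corollary~\ref{cor:same}(a). Events E1 and E3
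now give
\[
|X| \leq 50|F|L/\rho \leq 1000\,NL/K = 1/(20\gamma).
\]
The witnesses are drawn after $X$ is determined. By a union bound, we may
assume the following event.
\begin{description}
\item[E4:] If $|X| \leq 1/(20\gamma)$, then $Z \cap X = \emptyset$.
\end{description}
Thus no witness is in $X$. If the prefix of $h$ is defined by the witness $z$,
then $h \succ_z \mu_t(z) \succeq_z \mu^*(z)$. Hence $z$ envies $h$ in
$(E,\mu^*)$, and all the members of $h$ in $\mu^*$ are ranked above $z$. So
every edge of $\mu^*$ is open at the start of Step~4. By
Proposition~\ref{prop:run}(b), $\nu = \mu^*$, and Step~5 returns it.

\smallskip\noindent{\em The final run is short.}
Let $X' = \{r \notin D' \mid \mu_t(r) \succ_r \mu'(r)\}$. Condition on the
whole trial. The set $D'$ is still a $\tau$-sample. By
Corollary~\ref{cor:same}(a), $\mu_t$ is fair in $(E \setminus V_t) - D_t$. So
we may assume the following event.
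\begin{description}
\item[E5:] The conclusion of Lemma~\ref{lem:absorb} holds for the edge set
$E \setminus V_t$, the matching $\mu_t$, $U = D_t$ and the sample $D'$.
\end{description}
Let $G'' = (E \setminus V_t) \mathbin{\triangle} F' =
(E \setminus V_t) \cup F'$. We have
\[
\basis(E - D') \subseteq G'' - D' \subseteq E - D',
\]
so $\DA(G'' - D') = \mu'$ by Corollary~\ref{cor:same}(b). Events E2 and E5 give
\[
|X'| \leq 50\,(|D_t| + |F'|)\,L/\tau \leq 3000\,NL/K.
\]

By Proposition~\ref{prop:run}(b), it remains to count the edges $(r,h)$ that
are open at the start of Step~4 and satisfy $h \succ_r \mu^*(r)$. Each of them
falls into at least one of three classes.

The first class consists of those with $r \in D_t \cup X'$. Since
$\rho \leq 1/K$, it has at most $m(|D_t| + |X'|) = O(NmL/K)$ edges.

The second class consists of those with $r \notin D_t$ and
$h \succ_r \mu_t(r)$. For a fixed $h$, list the residents who envy $h$ in
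$(E - D_t, \mu_t)$, in the order of $h$. Each is a witness independently with
probability $\gamma$, and $h$ is open only to those who precede the first
witness. Their expected number is at most $1/\gamma$. So we may assume the
following event.
\begin{description}
\item[E6:] The second class has at most $20m/\gamma = O(NmL/K)$ edges.
\end{description}

The third class consists of those with $r \notin X'$ and
$\mu_t(r) \succeq_r h$. For such an edge, either $r \in D'$ or
$\mu'(r) \succeq_r \mu_t(r) \succeq_r h$. In both cases the edge belongs to
$\rej(R) \setminus \rej(R \setminus D')$. This set has expected size
$\sens(\tau)$, so we may assume the following event.
\begin{description}
\item[E7:] The third class has at most $20\sens(\tau)$ edges.
\end{description}
Thus Step~4 asks $O(NmL/K + \sens(\tau))$ questions.

\smallskip\noindent{\em The other steps are cheap.}
By Markov's inequality and Lemma~\ref{lem:sample}, we may assume the last
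three events.
\begin{description}
\item[E8:] $|G_0| \leq 20Nm/K$.
\item[E9:] $|Z| \leq 20\gamma N \leq K$.
\item[E10:] The conclusion of Lemma~\ref{lem:sample} holds for $G_0$.
\end{description}
Step~1 asks at most $N + |G_0|$ questions, and Step~3 asks $O(Km)$. By E10,
Step~5 and each of the at most $T \leq 2m/K^2$ iterations of Step~2 ask
$O(KNL^2)$ questions. Since $K^2 \leq m \leq N$, the total is $O(NmL^2/K)$.

All ten events hold together with probability at least $1/2$.
\qed
\end{proof}

\subsection{Removing the parameter}
The agency does not know the sensitivity, so it tries a range of values of $K$
with growing budgets.

\begin{theorem}
\label{thm:main}
Suppose that the hospitals' lists are known and $m \leq N$. There is an exact
randomized procedure, running in expected polynomial time, with the following
property. For every market and every real $K$ with $1 \leq K \leq m^{1/4}$,
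its expected number of questions is
\[
O\Big(\frac{Nm}{K}\log^3 N + \sens(K^4/m)\log N\Big).
\]
\end{theorem}
\begin{proof}
In stage $j = 1,2,\ldots$, execute two independent trials for each parameter
value $1,2,4,\ldots$ not exceeding $m^{1/4}$. Abandon a trial if it needs more
than $2^j$ questions. Stop as soon as some trial returns a matching. This
procedure is exact, and stage $j$ asks $O(2^j L)$ questions.

Fix $K$ and round it down to a power of two. This at most doubles $Nm/K$ and
does not increase $\sens(K^4/m)$. Let $b$ be the bound of
Lemma~\ref{lem:trial} for this parameter, and let $j_0$ be the first stage with
$2^{j_0} \geq b$. Each stage from $j_0$ on fails with probability at most
$1/4$. The expected number of questions is at most
\[
O(L)\Big(\sum_{j \leq j_0} 2^j + \sum_{i \geq 1} 4^{-i}\,2^{j_0+i}\Big)
= O(Lb).
\]
Each trial takes polynomial time, and the expected number of stages is $O(L)$.
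\qed
\end{proof}

\section{Random participation}
\label{sec:random}
In this section, we show that the sensitivity is small on average when the set
of participants is random. The only facts we need about the number of
rejections are that it is monotone and is at most $Nm$.

Fix an arbitrary market, and let $A \subseteq R$ be the random set of
participants. We run the procedure of Theorem~\ref{thm:main} on the market in
which the residents outside $A$ have empty lists. Averaged over $A$, the
sensitivity of that market is
\begin{equation}
\label{eq:avg}
s(\tau) = \Ex\,|\rej(A)| - \Ex\,|\rej(A \setminus D)|,
\end{equation}
where $D$ is an independent $\tau$-sample of $R$. The expectations in the next
two theorems are over $A$ and the random choices of the procedure.

\begin{theorem}
\label{thm:absence}
Fix any market with known hospital lists and $m \leq N$. Suppose that the
residents are absent independently, each with probability at least
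$\sigma > 0$. Then the procedure finalizes the resident-optimal stable
matching of the participants with an expected number of questions
\[
O\Big(Nm\,\Big(\frac{N}{\sigma m^2}\Big)^{1/10}\log^3 N\Big).
\]
\end{theorem}
\begin{proof}
Let $p_r \leq 1 - \sigma$ be the probability that $r$ takes part. The set
$A \setminus D$ contains the residents independently with probabilities
$(1-\tau)p_r$. If $p_r = 0$, the two indicators of $r$ have the same
distribution. Otherwise, the relative entropy of her indicator for
$A \setminus D$ with respect to her indicator for $A$ is at most their
chi-squared divergence, which is
\[
\frac{(\tau p_r)^2}{p_r(1-p_r)} \leq \frac{\tau^2}{\sigma}.
\]
Relative entropy is additive over independent coordinates. By Pinsker's
inequality, the distributions of $A$ and $A \setminus D$ have total variation
distance at most $\tau\sqrt{N/\sigma}$. Hence (\ref{eq:avg}) gives
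$s(\tau) \leq Nm\,\tau\sqrt{N/\sigma}$.

Put $K = (\sigma m^2/N)^{1/10}$, which is at most $m^{1/4}$. If $K \geq 1$,
then $s(K^4/m) \leq Nm/K$, and Theorem~\ref{thm:main} gives the bound. If
$K < 1$, the bound follows from Theorem~\ref{thm:main} with parameter 1.
\qed
\end{proof}

For example, take the markets of Theorem~\ref{thm:slow} and let each resident
be absent with probability $1/100$. The DA algorithm asks
$\Omega(N^2/\log N)$ questions in expectation, whatever the order of
proposals, while our procedure asks $O(N^{1.9}\log^3 N)$.

Independent absence makes the number of participants uncertain by only
$O(\sqrt{N})$. A larger uncertainty gives a larger saving.

\begin{theorem}
\label{thm:turnout}
Fix any market with known hospital lists and $m \leq N$, and let
$1 \leq \Delta \leq N$. Suppose that $k$ is uniform over $\Delta$ consecutive
integers in $[0,N]$, and that the participants are a uniformly random
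$k$-subset of $R$. Then the procedure finalizes the resident-optimal stable
matching of the participants with an expected number of questions
\[
O\Big(Nm\,\Big(\frac{N}{\Delta m}\Big)^{1/5}\log^3 N\Big).
\]
\end{theorem}
\begin{proof}
Let $w(k)$ be the mean of $|\rej(A)|$ over the $k$-subsets $A$ of $R$, and put
$w(k) = 0$ for $k < 0$. The function $w$ is nondecreasing, with values in
$[0,Nm]$. Given $k$ and $|A \cap D| = y$, the set $A \setminus D$ is a
uniformly random $(k-y)$-subset. Moreover, for each $k$, $|A \cap D|$ is
stochastically dominated by a variable $Y$ with distribution $\Bin(N,\tau)$.
For every integer $y \geq 0$, summing over the $\Delta$ values of $k$ gives
\[
\sum_k \big(w(k) - w(k-y)\big)
= \sum_{j=0}^{y-1}\sum_k \big(w(k-j) - w(k-j-1)\big) \leq y\,Nm,
\]
because each inner sum telescopes. Therefore
$s(\tau) \leq Nm\,\Ex Y/\Delta = Nm\,\tau N/\Delta$.

Put $K = (\Delta m/N)^{1/5}$, which is at most $m^{1/4}$. If $K \geq 1$, then
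$s(K^4/m) \leq Nm/K$, and Theorem~\ref{thm:main} applies. If $K < 1$, we use
parameter 1 as before.
\qed
\end{proof}

Theorem~\ref{thm:turnout} covers the usual large-market model in which each
resident's list and her scores at the hospitals are drawn, independently
across residents, from one joint distribution without score ties. Indeed, we
may draw $N$ residents first and then select $k$ of them at random. The
distribution may be unknown, and preferences and scores may be correlated in
any way. Averaged over the market sizes $k$ between $N/2$ and $N$, the exact
outcome is obtained with $O(m^{4/5}\log^3 N)$ questions per resident.

\section{Future work}
\label{sec:future}
The main open problem is whether $O(N^{2-\delta})$ questions suffice, for some
$\delta>0$, in every market with $m = N$ and known hospital lists.
Theorem~\ref{thm:main} reduces the problem to markets in which the withdrawal
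of a polynomially small fraction of the residents removes almost quadratically
many rejections. Such markets exist, and our analysis gives no saving on them.

We do not expect the exponents $1/10$ and $1/5$ to be optimal. For use in a
real market, one would need both better exponents and a small number of
rounds, since the final run of our procedure may contain long sequential
rejection chains. It would also be interesting to know whether the savings are
compatible with incentives to answer truthfully.

\begin{thebibliography}{99}
\bibitem{ac}
I.~Agarwal and R.~Cole. Stable matching: choosing which proposals to make.
arXiv:2204.04162, 2022.

\bibitem{abks}
I.~Ashlagi, M.~Braverman, Y.~Kanoria, and P.~Shi. Clearing matching markets
efficiently: informative signals and match recommendations.
{\em Management Science}, 66, 2020.

\bibitem{akl}
I.~Ashlagi, Y.~Kanoria, and J.~D. Leshno. Unbalanced random matching markets:
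the stark effect of competition. {\em Journal of Political Economy}, 125, 2017.

\bibitem{al}
E.~M. Azevedo and J.~D. Leshno. A supply and demand framework for two-sided
matching markets. {\em Journal of Political Economy}, 124, 2016.

\bibitem{bampis}
E.~Bampis, K.~Dogeas, T.~Erlebach, N.~Megow, J.~Schl\"oter, and A.~Trehan.
Competitive query minimization for stable matching with one-sided uncertainty.
arXiv:2407.10170, 2024.

\bibitem{bh}
I.~B\'o and R.~Hakimov. The iterative deferred acceptance mechanism.
{\em Games and Economic Behavior}, 135, 2022.

\bibitem{cc}
Y.-J. Chang and K.~Chatterjee. A few shared random bits suffice for
constant-round almost stable matching. arXiv:2608.24102, 2026.

\bibitem{clarkson}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when
the dimension is small. {\em Journal of the ACM}, 42, 1995.

\bibitem{ee}
A.~Erdil and H.~Ergin. What's the matter with tie-breaking? Improving
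efficiency in school choice. {\em American Economic Review}, 98, 2008.

\bibitem{gs}
D.~Gale and L.~S. Shapley. College admissions and the stability of marriage.
{\em American Mathematical Monthly}, 69, 1962.

\bibitem{gnor}
Y.~A. Gonczarowski, N.~Nisan, R.~Ostrovsky, and W.~Rosenbaum. A stable marriage
requires communication. {\em Games and Economic Behavior}, 118, 2019.

\bibitem{gt}
Y.~A. Gonczarowski and C.~Thomas. Structural complexities of matching
mechanisms. In {\em Proc. STOC}, 2024. arXiv:2212.08709.

\bibitem{gi}
D.~Gusfield and R.~W. Irving. {\em The Stable Marriage Problem: Structure and
Algorithms}. MIT Press, 1989.

\bibitem{im}
N.~Immorlica and M.~Mahdian. Marriage, honesty, and stability.
In {\em Proc. SODA}, 2005.

\bibitem{kp}
F.~Kojima and P.~A. Pathak. Incentives and stability in large two-sided
matching markets. {\em American Economic Review}, 99, 2009.

\bibitem{kmps}
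M.~K\"unnemann, D.~Moeller, R.~Paturi, and S.~Schneider. Subquadratic
algorithms for succinct stable matching. arXiv:1510.06452.

\bibitem{nh}
C.~Ng and D.~S. Hirschberg. Lower bounds for the stable marriage problem and
its variants. {\em SIAM Journal on Computing}, 19, 1990.

\bibitem{or}
R.~Ostrovsky and W.~Rosenbaum. Fast distributed almost stable matchings.
In {\em Proc. PODC}, 2015. arXiv:1408.2782.

\bibitem{segal}
I.~Segal. The communication requirements of social choice rules and supporting
budget sets. {\em Journal of Economic Theory}, 136, 2007.

\bibitem{st}
D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex
algorithm usually takes polynomial time. {\em Journal of the ACM}, 51, 2004.

\bibitem{tamaki}
H.~Tamaki. Finalizing tentative matches from truncated preference lists.
arXiv:1605.04381, 2016.

\bibitem{wilson}
L.~B. Wilson. An analysis of the stable marriage assignment algorithm.
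{\em BIT}, 12, 1972.
\end{thebibliography}

\end{document}
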